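# Sharp Global Convergence Rates of Optimization Transfer for $l_p$ Loss with Convex Penalizations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the worst-case iteration complexity of the generic iterative procedure (GIP) of Zhou and Cheng, that is, of iteratively re-weighted least squares, for an $l_p$ loss with $1<p<2$ and an arbitrary convex penalization. Let $m$ be the number of observations, $\delta$ the relative accuracy, and $L=\log(2m/\delta)$. With a parameter-free rule for lowering its threshold, the GIP solves the original, unsmoothed problem from any initialization in
$$O\big(L+m^{\kappa}L^{1-\kappa}\big)\ \text{iterations},\qquad \kappa=\min\Big\{\frac12,\frac{2-p}{p}\Big\}.$$
The constant depends only on $p$. For small $\delta\le 1/m$, we prove a matching lower bound for every deterministic rule with nonincreasing thresholds, adaptive or not. We also give an accelerated procedure that replaces $\kappa$ by $\rho=(2-p)/(2+p)$. It improves the known bound of $O(m^\rho L)$ weighted least squares solves for unpenalized $l_p$ regression, and it applies to every convex penalization.

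**Keywords:** Convergence rate, convex penalization, iteratively re-weighted least squares, $l_p$ loss function, lower bound, optimization transfer

## 1. Introduction

### 1.1 Penalized $l_p$ Learning Problems

Many robust estimators combine an $l_p$ loss with a convex penalty. For $A\in\mathbb R^{m\times n}$, $y\in\mathbb R^m$ and $\lambda>0$, they solve
$$C^*=\min_{w\in\mathcal D}C(w),\qquad C(w)=\frac1p\|Aw-y\|_p^p+\lambda f(w),\tag{1}$$
where $\mathcal D$ is a closed convex set and $f\ge0$ is convex. The GIP of Zhou and Cheng repeatedly replaces the loss by a weighted sum of squares. A residual $t$ receives the weight $\max\{|t|,\epsilon\}^{p-2}$, where $\epsilon$ is a threshold.

### 1.2 Why a New Analysis

The main results of Zhou and Cheng (their Theorems 1 and 2) state that the GIP converges globally to the minimizer of a smoothed problem, with a linear rate. That rate comes from linearizing the iteration at its limit. It is therefore local, and it does not bound the number of iterations. The global bounds proved since then deteriorate as $\epsilon\to0$, require recovery conditions on the data, or concern different algorithms (see Section 2). We ask how many iterations the GIP needs on Equation (1) itself, and how the threshold should be chosen.

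### 1.3 Proposed Approach, Main Steps

The upper bound has two parts. First, the progress of one step is controlled by the ratio between the current error and $\epsilon^p$. Second, the error created by lowering $\epsilon$ is controlled by the number of residuals comparable to $\epsilon$. These numbers sum to $O(m)$ over *all* dyadic values of $\epsilon$, so the full dimension is not paid at every scale.

For the lower bound, we construct blocks of coordinates on which the GIP advances as slowly as the first part permits. An adversary runs these blocks whenever the threshold is lowered too quickly.

### 1.4 Typical Application: $l_p$ Regression

For $f=0$ and $\mathcal D=\mathbb R^n$, the best published bound known to us in terms of $m$ and $\delta$ is $O(m^\rho L)$ weighted least squares solves (Adil et al., 2019a, 2024; Ene et al., 2026). We obtain $O(L+m^\rho L^{1-\rho})$. The saving is a factor of order $\min\{L,m\}^\rho$, which is modest at moderate accuracy and removes the dimension factor once $L\ge m$.

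### 1.5 Summary of Contributions and Organization

Throughout, $1<p<2$ and
$$\theta=\frac{2-p}p,\qquad \kappa=\min\Big\{\frac12,\theta\Big\},\qquad \rho=\frac{2-p}{2+p}=\frac{\theta}{2+\theta}.$$

- With a preset threshold and initial error $\Delta$, the GIP reaches a data-independent linear rate after $O(1+(\Delta/\epsilon^p)^\theta)$ steps (Theorem 1). This is sharp (Proposition 1).
- With the best deterministic rule for lowering the threshold, its worst-case complexity is $\Theta(L+m^\kappa L^{1-\kappa})$ for small $\delta\le1/m$ (Theorems 2 and 4). This is the main result. The exponent changes form at $p=4/3$.
- An accelerated procedure needs $O(L+m^\rho L^{1-\rho})$ solves for every convex penalization (Theorem 3).

Section 2 reviews related work. Section 3 analyzes the GIP, Section 4 accelerates it, and Section 5 proves the lower bounds. Section 6 discusses limitations.

## 2. Related Work

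We review convergence results for iteratively re-weighted least squares (IRLS), faster algorithms for $l_p$ regression, and the sources of our techniques.

Local linear convergence of IRLS is classical (Osborne, 1985). Beck (2015) proved global sublinear bounds for a fixed smoothing parameter. The closest global result is that of Diening et al. (2020) for the $p$-Poisson problem. With residuals truncated to $[\epsilon_-,\epsilon_+]$, they obtain the contraction factor $1-c(\epsilon_-/\epsilon_+)^{2-p}$, and they obtain an algebraic rate as the truncation is removed. Theorem 1 refines their argument and uses their relaxed loss and distance. Heid and Süli (2022) sharpened the asymptotic contraction factor, and Storn (2026) treated a dual scheme for $p>2$. Linear rates with decreasing smoothing are known under null space conditions and their analogues (Daubechies et al., 2010; Kümmerle et al., 2021; Peng et al., 2022). We assume no such condition.

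For unpenalized regression, Bubeck et al. (2018) combined the same smoothing with accelerated gradient descent and obtained $\tilde O(m^{|1/2-1/p|})$ iterations. Adil et al. (2019a, 2024) introduced iterative refinement and reached the exponent $\rho$. Modified IRLS methods were given by Adil et al. (2019b) for $p\ge2$, and by Ene et al. (2026), who attain $\rho$ for $p<2$ through duality. Jambulapati et al. (2022) give bounds in terms of $n$, which can be better when $m\gg n$. For Equation (1), Xin and Deng (2026) determine the optimal rate in a matrix-vector model, where the cost is polynomial in $1/\delta$.

Our small threshold reductions for $p<4/3$ are modeled on short-step path following (Renegar, 1988). Summing the difficulty over all scales is similar in spirit to Vavasis and Ye (1996). Section 4 adapts iterative refinement and the monotone re-weighting and averaging of Christiano et al. (2011), Ene and Vladu (2019) and Ene et al. (2026). Section 5 uses a resisting oracle (Nemirovski and Yudin, 1983) and interpolation by affine minorants (Rockafellar, 1970).

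## 3. Theoretical Derivations for the Generic Iterative Procedure

We first describe the surrogates and analyze a fixed threshold. We then study changes of the threshold and derive the global rate.

### 3.1 Notations and Preliminaries

The set $\mathcal D$ is nonempty, closed and convex, and $f:\mathcal D\to[0,\infty)$ is convex and lower semicontinuous. We assume that the minima below are attained. This holds if $\mathcal D$ is compact, if $f$ is coercive, or if $f=0$ and $\mathcal D=\mathbb R^n$.

The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $p$ and on the parameter $\chi$ of Definition 1. When the penalization is kept exact, $\chi=1$.

**Table 1: Main symbols.**

| Notation | Meaning |
|---|---|
| $r(w)=Aw-y$ | residual vector |
| $\epsilon$ and $\nu=\epsilon^p$ | threshold and its *level* |
| $C_\nu$ and $\hat w_\nu$ | smoothed cost and a minimizer of it |
| $\Delta_\nu(w)$ | error $C_\nu(w)-C_\nu(\hat w_\nu)$ |
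| $\mu_\nu(w)$ | soft count of the residuals comparable to $\epsilon$ |

### 3.2 Surrogates for the Loss and the Penalization

Let $\phi_0(t)=|t|^p/p$. For $\nu=\epsilon^p>0$, define
$$\phi_\nu(t)=\min_{b\ge\epsilon}\Big\{\frac12b^{p-2}t^2+\Big(\frac1p-\frac12\Big)b^p\Big\},\qquad a_\nu(t)=\max\{|t|,\epsilon\}^{p-2}.$$
The minimum is attained at $b=\max\{|t|,\epsilon\}$. Hence $\phi_\nu'(t)=a_\nu(t)t$, the function $\phi_\nu$ is convex, and $\phi_\nu(t)=\phi_0(t)$ for $|t|\ge\epsilon$. Moreover, $\phi_\nu$ is nondecreasing in $\nu$, and
$$\phi_\nu(t)-\phi_\nu(0)\le\phi_0(t)\le\phi_\nu(t),\qquad \phi_\nu(0)\le\nu/2,\tag{2}$$
$$\phi_\nu(s)\le\phi_\nu(t)+\phi_\nu'(t)(s-t)+\tfrac12a_\nu(t)(s-t)^2.\tag{3}$$
We set $C_\nu(w)=\sum_i\phi_\nu(r_i(w))+\lambda f(w)$, so that $C_0=C$.

**Definition 1** *A lower semicontinuous surrogate $g(\cdot|w)\ge f$ is admissible with parameter $\chi\ge1$ if*
$$g(w+t(v-w)\,|\,w)\le(1-t)f(w)+tf(v)\qquad\text{for all }v,w\in\mathcal D,\ 0\le t\le1/\chi .$$

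For every convex $f$, the exact choice $g(\cdot|w)=f$ is admissible with $\chi=1$. By Taylor's formula, the quadratic surrogate of Zhou and Cheng with matrix $Q_F$ is admissible whenever $\nabla^2f\preceq Q_F\preceq\chi\nabla^2f$ on $\mathcal D$.

One *GIP step* at level $\nu$ maps $w$ to
$$w^+\in\arg\min_{v\in\mathcal D}\Big\{\frac12\sum_ia_\nu(r_i(w))\,r_i(v)^2+\lambda g(v|w)\Big\}.\tag{4}$$
To analyze it, put
$$B_\nu(s,t)=\phi_\nu(s)-\phi_\nu(t)-\phi_\nu'(t)(s-t),\qquad E_\nu(s,t)=\max\{|s|,|t|,\epsilon\}^{p-2}(s-t)^2 .$$

**Lemma 1** *Write $E=E_\nu(s,t)$.*

*(a) $\frac{p-1}2E\le B_\nu(s,t)\le2E$.*

*(b) $a_\nu(s)(s-t)^2\le4E(1+E/\nu)^\theta$.*

*(c) If $h:[0,\infty)\to[0,1]$ is 1-Lipschitz and constant on $[2,\infty)$, then $|h(|s|/\epsilon)-h(|t|/\epsilon)|^2\le4E/\nu$.*

Proof: (a) The lower bound follows from $\phi_\nu''\ge(p-1)a_\nu$ almost everywhere. For the upper bound, $B_\nu(s,t)\le(\phi_\nu'(s)-\phi_\nu'(t))(s-t)$. By the symmetries of this product we may assume $s\ge|t|$. Then $\phi'_\nu(s)-\phi'_\nu(t)$ is at most $a_\nu(s)(s-t)$ if $t\ge0$, and at most $2a_\nu(s)s\le2a_\nu(s)(s-t)$ if $t<0$.

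(b) Let $b=\max\{|s|,\epsilon\}$. If $|t|\le2b$, the left side is at most $2E$. Otherwise $E\ge|t|^p/4$, and the left side equals $E(|t|/b)^{2-p}\le E(4E/\nu)^\theta$.

(c) If $|s|,|t|\le4\epsilon$, then $E\ge\nu(s-t)^2/(4\epsilon^2)$. Otherwise, say $|s|>4\epsilon$. The left side vanishes unless $|t|<2\epsilon$, and in that case $E\ge|s|^p/4\ge\nu$. ∎

For $\nu\ge0$, write $\hat r^\nu=r(\hat w_\nu)$. The optimality condition is
$$\lambda f(w)-\lambda f(\hat w_\nu)+\sum_i\phi'_\nu(\hat r_i^\nu)\,(r_i(w)-\hat r_i^\nu)\ge0\qquad\text{for all }w\in\mathcal D.\tag{5}$$
Together with Lemma 1(a), it gives, for $\nu>0$,
$$\sum_iE_\nu(r_i(w),\hat r^\nu_i)\le\frac2{p-1}\Delta_\nu(w).\tag{6}$$

### 3.3 Convergence Rate for a Preset Threshold

**Theorem 1** *Let $c_0=\min\{1/(2\chi),(p-1)^2/32\}$. Every GIP step satisfies*
$$\Delta_\nu(w^+)\le\Big(1-c_0\big(1+\Delta_\nu(w)/\nu\big)^{-\theta}\Big)\Delta_\nu(w).\tag{7}$$
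*Thus $\Delta_\nu\le\nu$ after $O((1+\Delta_\nu(w^0)/\nu)^\theta)$ steps, and each later step multiplies $\Delta_\nu$ by at most $1-c_0/2$.*

Proof: Write $\Delta=\Delta_\nu(w)$, $r=r(w)$ and $d=\hat r^\nu-r$. Lemma 1(b) and Equation (6) give
$$\sum_ia_\nu(r_i)d_i^2\le\frac{16}{(p-1)^2}\,\Delta\,(1+\Delta/\nu)^\theta .$$
Up to an additive constant, the objective in Equation (4) is the majorant of $C_\nu$ formed from Equation (3) and $g$. Evaluate this majorant at $w+t(\hat w_\nu-w)$, where $0\le t\le1/\chi$. By Definition 1 and $\phi_\nu'(r_i)d_i\le\phi_\nu(\hat r_i^\nu)-\phi_\nu(r_i)$,
$$C_\nu(w^+)\le C_\nu(w)-t\Delta+\frac{t^2}2\sum_ia_\nu(r_i)d_i^2 .$$
The choice $t=2c_0(1+\Delta/\nu)^{-\theta}$ proves Equation (7).

Let $x=\Delta/\nu$. If $x\ge1$, a step multiplies $x$ by at most $1-c_0x^{-\theta}/2$, and so it lowers $x^\theta$ by at least $\theta c_0/2$. If $x\le1$, the factor is at most $1-c_0/2$. ∎

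### 3.4 Lowering the Threshold

Define
$$\beta_\nu(t)=\max\big\{0,\min\{|t|/\epsilon,\ 2-|t|/\epsilon\}\big\},\qquad \mu_\nu(w)=\sum_i\beta_\nu(r_i(w))^2 .$$
Lemma 1(c) and Equation (6) imply
$$\big|\sqrt{\mu_\nu(w)}-\sqrt{\mu_\nu(\hat w_\nu)}\big|^2\lesssim\Delta_\nu(w)/\nu.\tag{8}$$

**Lemma 2** *If $\nu'=(1-\gamma)\nu$ with $0<\gamma\le1/2$, then*
$$\Delta_{\nu'}(w)\lesssim\Delta_\nu(w)+\gamma^2\nu\,\mu_\nu(\hat w_\nu).$$

Proof: The even function $\psi=\phi_{\nu'}-\phi_\nu$ satisfies $\psi'(t)=0$ for $|t|\ge\epsilon$, and $|\psi'(t)|\le2\gamma\epsilon^{p-2}|t|$ otherwise. We compare $w$ with $\hat w_\nu$, and then $\hat w_\nu$ with $\hat w_{\nu'}$.

Step 1: Let $b(t)=\min\{|t|/\epsilon,1\}$ and $z=2\sqrt{E_\nu(s,t)/\nu}$. By Lemma 1(c), both $b$ and $\beta_\nu$ change by at most $z$ between $s$ and $t$. If $b(s)\ne b(t)$, one of the two points lies in $(-\epsilon,\epsilon)$, where $b=\beta_\nu$. In that case $b(s)+b(t)\le2\beta_\nu(t)+3z$. Therefore
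$$|\psi(s)-\psi(t)|\le\gamma\nu|b(s)^2-b(t)^2|\le\gamma\nu z(2\beta_\nu(t)+3z)\le\gamma^2\nu\beta_\nu(t)^2+10E_\nu(s,t).$$
Summing with $s=r_i(w)$ and $t=\hat r_i^\nu$, and using Equation (6), we obtain
$$C_{\nu'}(w)-C_{\nu'}(\hat w_\nu)\lesssim\Delta_\nu(w)+\gamma^2\nu\mu_\nu(\hat w_\nu).$$

Step 2: Put $s_i=\hat r_i^{\nu'}$ and $t_i=\hat r_i^\nu$. By Equation (5),
$$-\Delta_{\nu'}(\hat w_\nu)\ge\sum_i\big[B_{\nu'}(s_i,t_i)+\psi'(t_i)(s_i-t_i)\big].$$
Terms with $|t_i|\ge\epsilon$ are nonnegative. If $|t_i|<\epsilon$, the bracket is a convex function of $s_i$ with derivative $\phi_{\nu'}'(s_i)-\phi_\nu'(t_i)$, so it is minimized between $0$ and $t_i$. On that interval, Lemma 1(a) bounds it below by
$$\epsilon^{p-2}\Big[\frac{p-1}2(s_i-t_i)^2-2\gamma|t_i||s_i-t_i|\Big]\ge-\frac{2\gamma^2\nu}{p-1}\beta_\nu(t_i)^2 .$$
Hence $\Delta_{\nu'}(\hat w_\nu)\lesssim\gamma^2\nu\mu_\nu(\hat w_\nu)$. Adding Step 1 completes the proof. ∎

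At one level, $\mu_\nu(\hat w_\nu)$ may be as large as $m$. The next lemma bounds its sum over all scales by the same order.

**Lemma 3** *For $\nu_0>0$, let $I_j=(2^{-j-1}\nu_0,2^{-j}\nu_0]$ and $m_j=\sup_{\nu\in I_j}\mu_\nu(\hat w_\nu)$. Then $\sum_{j\ge0}m_j\lesssim m$.*

Proof: We claim that, for all $s$ and $t$,
$$\frac{(\phi_\nu'(s)-\phi_0'(t))(s-t)}{\nu}\ge\frac{p-1}4\beta_\nu(s)^2-6\Big(\frac{|t|}\epsilon\Big)^{p-1}\mathbf 1\{|t|<2\epsilon\}.\tag{9}$$
By scaling, take $\epsilon=\nu=1$. There are three cases.

- If $|t|\ge2$, then $\phi_0'(t)=\phi_1'(t)$ and $\beta_1(t)=0$. The left side is $B_1(s,t)+B_1(t,s)$, and Lemma 1(a), (c) apply.
- If $|t|<2\le|s|$, then $\beta_1(s)=0$ and $\phi_1'(s)=\phi_0'(s)$. The left side is nonnegative.
- If $|s|,|t|<2$, the left side is at least $s\phi_1'(s)-2|t|-2|t|^{p-1}\ge\beta_1(s)^2-6|t|^{p-1}$.

Adding Equation (5) for the levels $\nu$ and $0$ gives
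$$\sum_i(\phi_\nu'(\hat r_i^\nu)-\phi_0'(\hat r_i^0))(\hat r_i^\nu-\hat r_i^0)\le0.$$
Let $x_{ij}=|\hat r_i^0|(2^{-j}\nu_0)^{-1/p}$. For $\nu\in I_j$ we have $x_{ij}\le|\hat r^0_i|/\epsilon\le2x_{ij}$, so Equation (9) yields
$$m_j\lesssim\sum_ix_{ij}^{p-1}\mathbf 1\{x_{ij}<2\}.$$
Since $x_{i,j+1}=2^{1/p}x_{ij}$, each $i$ contributes $O(1)$ to the sum over $j$. ∎

### 3.5 Global Convergence Rate

---

**Algorithm 1** GIP with an Adaptive Threshold

**Input:** any $w^0\in\mathcal D$ with $C(w^0)>0$ (otherwise $w^0$ is optimal).

**Initialize** $w=w^0$ and $\nu=\nu_0=C(w^0)$.

**repeat**

1. (*Stage*) Perform GIP steps at level $\nu$ until one of them lowers $C_\nu$ by at most $\nu$.
2. Set $\gamma=\frac12$ if $p\ge\frac43$, and $\gamma=\frac12(1+\mu_\nu(w))^{-1/2}$ if $p<\frac43$.
3. Set $\nu\leftarrow(1-\gamma)\nu$.

---

**Theorem 2** *Let $w^k$ be the point produced by the $k$-th GIP step of Algorithm 1. There is $K=K(p,\chi)$ such that, for all $0<\delta\le1$ and $L=\log(2m/\delta)$,*
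$$C(w^k)-C^*\le\delta\,C(w^0)\qquad\text{whenever}\qquad k\ge K\big(L+m^\kappa L^{1-\kappa}\big).$$

Proof: We analyze one stage, sum over the stages, and return to the original cost.

Step 1: A step taken when $\Delta_\nu\le\nu$ ends the stage. By Theorem 1, a stage with initial error $\Delta$ therefore has $O((1+\Delta/\nu)^\theta)$ steps. Before its last step, $x=\Delta_\nu/\nu$ satisfies $c_0x(1+x)^{-\theta}\le1$. Since $\theta<1$, every stage ends with $\Delta_\nu\lesssim\nu$.

By Equation (2), $\Delta_{\nu_0}(w^0)\le C_{\nu_0}(w^0)-m\phi_{\nu_0}(0)\le\nu_0$. Thus the first stage has $O(1)$ steps.

Step 2: Suppose that a stage with $\nu\in I_j$ ends at $w$. We charge the *following* stage to $I_j$. Equation (8) gives
$$1+\mu_\nu(w)\asymp1+\mu_\nu(\hat w_\nu)\le1+m_j.$$
By Lemma 2, the following stage starts with $\Delta_{\nu'}/\nu'\lesssim1+\gamma^2\mu_\nu(\hat w_\nu)$.

- If $p\ge4/3$, exactly one level lies in $I_j$, and the charge is $O((1+m_j)^\theta)$.
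- If $p<4/3$, each charged stage has $O(1)$ steps. Since $\gamma\gtrsim(1+m_j)^{-1/2}$, there are $O((1+m_j)^{1/2})$ levels in $I_j$.

By Hölder's inequality and Lemma 3, for $J\ge1$ the first stage with $\nu\le2^{-J}\nu_0$ is completed within
$$O\Big(\sum_{j<J}(1+m_j)^\kappa\Big)=O\big(J+m^\kappa J^{1-\kappa}\big)\tag{10}$$
steps.

Step 3: The current smoothed cost is at least $C$, and it does not increase during a step or a change of level. If the stage just considered has level $\nu$, all iterates from its end onward satisfy
$$C(w^k)\le C_\nu(\hat w_\nu)+O(\nu)\le C^*+m\nu/2+O(\nu).$$
A suitable $J=O(L)$ makes the error at most $\delta\nu_0$. ∎

**Corollary 1** *There is $c=c(p,\chi)>0$ such that $C(w^k)-C^*\le e^{-ck}C(w^0)$ for all $k\ge m/c$.*

Proof: For $k\ge4Km$, apply Theorem 2 with $L=k/(2K)\ge2m$. Then $\delta=2me^{-L}\le e^{-L/2}$. ∎

**Remark (the $l_q$ family):** A penalization $\frac\lambda q\|w\|_q^q$ with $1<q\le2$ can be treated as $n$ further residuals $\lambda^{1/q}w_i$, with exponent $q$ and threshold $\nu^{1/q}$. All scalar estimates above apply row by row at the common level $\nu$. Theorems 1 and 2 therefore hold with $m+n$ in place of $m$, and with $\min\{p,q\}$ determining the exponents, the constants and the choice of $\gamma$. For $\mathcal D=\mathbb R^n$, every step is then a weighted ridge regression.

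## 4. Monotone Re-weighting and an Accelerated GIP

In this section the weights may depend on several earlier solves. A *solve* means minimizing $\frac12\sum_ia_i(r_i(v)-b_i)^2+\lambda f(v)$ over $\mathcal D$, for chosen $a_i>0$ and $b_i\in\mathbb R$.

### 4.1 An Accelerated Step

Fix $w$ and $\nu$. Put $r=r(w)$, $d(v)=A(v-w)$, and
$$H(v)=\sum_i\phi_\nu'(r_i)d_i(v)+\lambda f(v)-\lambda f(w).$$
Then $H$ is convex, $H(w)=0$, and
$$C_\nu(v)-C_\nu(w)=H(v)+\sum_iB_\nu(r_i+d_i(v),r_i).\tag{11}$$

---

**Algorithm 2** Accelerated Step at Level $\nu$

**Initialize** $\sigma_i^1=\max\{|r_i|^p,\nu\}$.

**for** $t=1,2,\dots$

1. With one solve, find a minimizer $v^t\in\mathcal D$ of $Q_t(v)=H(v)+\frac12\sum_i(\sigma_i^t)^{-\theta}d_i(v)^2$.
2. Set $G_t=-Q_t(v^t)\ge0$ and $z_i^t=(\sigma_i^t)^{-\theta}d_i(v^t)^2$.
3. If $t\ge\max\{2,(G_t/\nu)^\rho\}$, **return** a minimizer $w^+$ of $C_\nu$ on the segment $[w,v^t]$.
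4. Let $U_t=\{i:z_i^t>2\sigma_i^t\}$. Set $\sigma_i^{t+1}=z_i^t$ for $i\in U_t$, and $\sigma_i^{t+1}=\sigma_i^t$ otherwise.

---

**Lemma 4** *Algorithm 2 uses $O((1+\Delta_\nu(w)/\nu)^\rho)$ solves. It returns a point with $\Delta_\nu(w^+)\le(1-c)\Delta_\nu(w)$, where $c=c(p)>0$.*

Proof: Write $\Delta=\Delta_\nu(w)$ and $\Gamma_i(s)=s^2\max\{\sigma_i^1,|s|^p\}^{-\theta}$. The numbers $\max\{|r_i+s|,|r_i|,\epsilon\}$ and $\max\{|s|,|r_i|,\epsilon\}$ agree within a factor of 2. Hence
$$\Gamma_i(s)\asymp E_\nu(r_i+s,r_i)\asymp B_\nu(r_i+s,r_i).$$
Also, $\Gamma_i(\alpha s)\le\alpha^p\Gamma_i(s)$ for $0\le\alpha\le1$.

Let $u_i^t=(\sigma^t_i)^{-\theta}d_i(v^t)$. The optimality of $v^t$ gives
$$H(v)\ge H(v^t)-\langle u^t,d(v)-d(v^t)\rangle=-G_t+\tfrac12\sum_iz_i^t-\langle u^t,d(v)\rangle.\tag{12}$$
Taking $v=w$ shows that $\sum_iz_i^t\le2G_t$.

Step 1 (descent): Let $T$ be any round that is reached. Put $G=G_T$ and $Z_t=\sum_{i\in U_t}z_i^t$. For $t<T$,
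$$G_{t+1}-G_t\ge Q_t(v^t)-Q_{t+1}(v^t)\ge\tfrac12(1-2^{-\theta})Z_t.$$
Thus $G_t\le G$ and $\sum_{t<T}Z_t\lesssim G$.

If coordinate $i$ was never updated, then $\Gamma_i(d_i(v^T))\le z_i^T$. Otherwise $\Gamma_i(d_i(v^T))\le|d_i(v^T)|^p\le z_i^T+\sigma_i^T$, and $\sigma_i^T$ is a term of some $Z_t$. It follows that $\sum_i\Gamma_i(d_i(v^T))\lesssim G$. Since $H(v^T)\le-G$, Equation (11) gives
$$C_\nu(w+\alpha(v^T-w))-C_\nu(w)\le-\alpha G+O(\alpha^pG).$$
A small $\alpha=\alpha(p)$ yields a decrease of at least $\alpha G/2$. In particular, $G_T\lesssim\Delta$ in every round, which proves the bound on the number of solves. It remains to show that $\Delta\lesssim G$ when $T$ is the last round.

Step 2 (averaging): By Markov's inequality, there is a set $\mathcal T\subset\{1,\dots,T-1\}$ with $|\mathcal T|\ge T/4$ on which $Z_t\lesssim G/T$. Let $\bar u$ be the average of $u^t$ over $\mathcal T$. Put $d=d(\hat w_\nu)$ and $\Gamma_i=\Gamma_i(d_i)$. Equations (6), (11) and (12) give
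$$\sum_i\Gamma_i\lesssim\Delta,\qquad \Delta\le-H(\hat w_\nu)\le G+\langle\bar u,d\rangle .$$
Let $p'=p/(p-1)$, so that $1/p'=(1-\theta)/2$. Note that $|u_i^t|=(z_i^t)^{1/2}(\sigma_i^t)^{-\theta/2}$.

First consider the terms with $i\notin U_t$. If $|d_i|^p\le\sigma_i^t$, then $|u_i^td_i|\le(z_i^t\Gamma_i)^{1/2}$. Otherwise $\Gamma_i=|d_i|^p$, and $z_i^t\le2\sigma_i^t$ gives $|u_i^td_i|\le2(z_i^t)^{1/p'}\Gamma_i^{1/p}$.

Next consider the terms with $i\in U_t$. For fixed $i$, let $\zeta_i$ be the largest such $z_i^t$ with $t\in\mathcal T$, or $0$ if there is none. Then $\zeta_i\lesssim G/T$ and $\sum_i\zeta_i\lesssim G$. The value $z_i^t$ at least doubles between consecutive updates. Hence these terms contribute
$$O\big(T^{-1}\zeta_i^{1/2}(\sigma_i^1)^{-\theta/2}|d_i|\big)$$
to $|\bar u_id_i|$. If $|d_i|^p\le\sigma_i^1$, this is $O((\zeta_i\Gamma_i)^{1/2})$. Otherwise it is
$$O\big(T^{-1}(\zeta_i/\nu)^{\theta/2}\zeta_i^{1/p'}\Gamma_i^{1/p}\big)=O\big(\zeta_i^{1/p'}\Gamma_i^{1/p}\big),$$
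because the stopping rule gives $T^{-1-\theta/2}(G/\nu)^{\theta/2}\le1$.

Summing and applying Hölder's inequality, we obtain
$$\Delta\lesssim G+G^{1/2}\Delta^{1/2}+G^{1/p'}\Delta^{1/p},$$
and hence $\Delta\lesssim G$. ∎

The proof shows that the line search can be replaced by the fixed step $\alpha(p)$.

### 4.2 Convergence Rate

**Theorem 3** *Run Algorithm 1 with accelerated steps and with $\gamma=1/2$ for all $p$. For every convex penalization, every $w^0\in\mathcal D$ and $0<\delta\le1$, it reaches $C(w)-C^*\le\delta C(w^0)$ within $O(L+m^\rho L^{1-\rho})$ solves.*

Proof: By Lemma 4, every stage ends with $\Delta_\nu\le\nu/c$. While $\Delta_\nu>\nu$, the bounds on the costs of successive steps decrease geometrically. Once $\Delta_\nu\le\nu$, one step of cost $O(1)$ ends the stage. A stage with initial error $\Delta$ thus uses $O((1+\Delta/\nu)^\rho)$ solves. The proof of Theorem 2 for $\gamma=1/2$ now applies, with $\rho$ in place of $\kappa$ in Equation (10). ∎

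**Corollary 2** *For $1<p<2$ and $0<\delta\le1$, a point with $\|Aw-y\|_p\le(1+\delta)\min_v\|Av-y\|_p$ can be found with $O(L+m^\rho L^{1-\rho})$ weighted least squares solves.*

Proof: The least squares solution $w^0$ satisfies $C(w^0)\le m^{1-p/2}C^*$. Apply Theorem 3 with accuracy $\delta/m$. ∎

## 5. Lower Bounds for the GIP

Throughout this section, $A=I$, $y=0$, $\lambda=1$, $\mathcal D$ is a box, and the penalization is kept exact in Equation (4).

### 5.1 Interpolation and Slow Blocks

We prescribe the iterates first and construct the penalization afterwards.

**Lemma 5** *Take finitely many points $w^k\in\mathcal D$, numbers $f_k\ge0$ and levels $\nu_k>0$. Let $x^0$ be any vector, and let $x_i^k=a_{\nu_k}(w_i^{k-1})w_i^k$ for $k\ge1$. Suppose that*
$$S(k,j):=f_j-f_k+\langle x^k,w^j-w^k\rangle\ge0\qquad\text{for all }j,k.\tag{13}$$
*Then there is a nonnegative piecewise linear convex $f$ with $f(w^k)=f_k$, for which the GIP step at level $\nu_k$ maps $w^{k-1}$ to $w^k$.*

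Proof: Let $f(w)=\max\{0,\max_k(f_k-\langle x^k,w-w^k\rangle)\}$. Equation (13) gives $f(w^k)=f_k$ and $-x^k\in\partial f(w^k)$. The latter is the optimality condition for Equation (4), whose objective is strictly convex. ∎

The next lemma supplies the slow blocks. Powers and products of vectors are taken coordinatewise, and $R=10^5$.

**Lemma 6** *There is $K_0=K_0(p)\ge1$ with the following property. Let $\ell\ge0$ be an integer, $\bar\epsilon>0$, and $P\ge K_0\bar\epsilon^{\,p}2^{\ell(1/\theta-1)}$. Then there is a sequence $u(t)\in[\bar\epsilon,\infty)^{12(\ell+1)}$, $t\in\mathbb Z$, such that, with $x(t)=u(t-1)^{p-2}u(t)$:*

*(a) $\langle x,u(s)-u(t)\rangle\ge-P|s-t|$ for all $s,t$, whenever $x=x(t)$ or $0\le x\le u(t)^{p-1}$;*

*(b) $\langle x(t),u(s)-u(t)\rangle\ge RP(s-t)$ whenever $0\le s-t<2^{\ell+2}$;*

*(c) $\|u(t)\|_p^p\le2^\ell P$ and $\frac1p\|u(t+1)\|_p^p\le\frac1p\|u(t)\|_p^p+P$.*

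Proof: Step 1 (construction): For each $b=0,\dots,\ell$, put $N=2^b$ and define $\omega,F,\eta,h>0$ by
$$\omega=\frac1{24(\ell-b+1)^2},\qquad F=\frac{8(R+1)}\omega,\qquad \eta^{2-p}=8F^3N^{p-1},\qquad h^p\eta^2=\omega P.$$
The quantity $\eta^2/\omega$ is a constant multiple of $2^{b(1/\theta-1)}$ times a fixed power of $\ell-b+1$. It is therefore $O(2^{\ell(1/\theta-1)})$, and a suitable $K_0$ ensures $h\ge\bar\epsilon$.

Scale $b$ has twelve coordinates, indexed by an offset $o\in\{0,\dots,5\}$ and a parity $\pi\in\{0,1\}$. For such a coordinate, let
$$\psi(t)=\max\{0,\,N-\operatorname{dist}(t,\ oN+6N\mathbb Z)\}.$$
Call $t$ a *dip* if $t\equiv\pi\pmod 2$ and $\psi(t)=\psi(t+1)=0$. The coordinate equals $hU(t)$, where
$$U(t)=\begin{cases}1&\text{if $t$ is a dip},\\ \eta(1+F\psi(t))&\text{otherwise}.\end{cases}$$

Step 2 (proof of (a)): Let $X=U(t-1)^{p-2}U(t)$ or $0\le X\le U(t)^{p-1}$. We claim that
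$$X(U(s)-U(t))\ge-\eta^2|s-t|.\tag{14}$$
For the first choice of $X$, if $t-1$ is a dip, then $X=U(t)=\eta$ and the claim is immediate. If $t-1$ is not a dip, then $U(t)\le2FU(t-1)$. Since $U\le2FN\eta$, all remaining cases have $X\le4F^2(N\eta)^{p-1}$. Also, $U(t)-U(s)\le2F\eta|s-t|$. The product of these two bounds is $\eta^2|s-t|$, which proves Equation (14).

Each coordinate at scale $b$ thus contributes at least $-\omega P|s-t|$. The numbers $\omega$ sum to at most 1 over all coordinates, so (a) follows.

Step 3 (proof of (b)): Assume $s>t$. Choose the scale with $2N\le s-t<4N$, or $N=1$ if $s-t=1$. Choose the offset for which $\psi$ has a peak at a multiple of $N$ nearest to $s$. Then $\psi(s)\ge N/2$. Both $t-1$ and $t$ lie at distance between $N$ and $5N$ from this peak, so $\psi(t-1)=\psi(t)=0$.

Choose the parity that makes $t-1$ a dip. This coordinate contributes at least
$$h^p\eta^2FN/2\ge\omega PF(s-t)/8=(R+1)P(s-t).$$
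By Step 2, the other coordinates contribute at least $-P(s-t)$ in total.

Step 4 (proof of (c)): The first bound follows from $U^p\le(2FN\eta)^p\le N\eta^2$. The second follows from convexity and from (a), applied at time $t+1$ with $x=u(t+1)^{p-1}$. ∎

### 5.2 A Preset Threshold

**Proposition 1** *For every $\nu>0$ and integer $\ell\ge0$, there is an instance with $m=12(\ell+1)$ and $(\Delta_\nu(w^0)/\nu)^\theta\asymp2^\ell$ on which the GIP at level $\nu$ satisfies $\Delta_\nu(w^k)\ge\Delta_\nu(w^0)/5$ for all $k\le2^\ell$.*

Proof: Use Lemma 6 with $\bar\epsilon=\epsilon$ and $P=K_0\nu2^{\ell(1/\theta-1)}$. For $0\le k\le2^{\ell+1}$, set $w^k=u(k)$, $x^k=x(k)$ and $f_k=2P(2^{\ell+1}-k)$. Parts (a) and (b) give Equation (13). By part (c), $C_\nu(w^0)\le5\cdot2^\ell P$, and each of these steps lowers $C_\nu$ by at least $P$. Hence $2^\ell P\le\Delta_\nu(w^k)\le5\cdot2^\ell P$ for $k\le2^\ell$. ∎

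Thus the initial phase in Theorem 1 has the correct length.

### 5.3 Arbitrary Rules for Lowering the Threshold

A *continuation rule* chooses thresholds $\epsilon_1\ge\epsilon_2\ge\dots>0$ deterministically, where $\epsilon_k$ is used to compute $w^k$. Its choice may depend on $p,A,y,\lambda,\mathcal D,\delta$, on $w^0,\dots,w^{k-1}$, and on the values of $f$ at these points. Algorithm 1 uses such a rule.

**Theorem 4** *There are $c,\delta_0>0$, depending only on $p$, with the following property. For every $m\ge1$, every $0<\delta\le\min\{\delta_0,1/m\}$ and every continuation rule, there are an instance with a piecewise linear convex penalization and an initialization $w^0$ such that*
$$C(w^k)-C^*>\delta\,C(w^0)\qquad\text{for all }k\le c\big(L+m^\kappa L^{1-\kappa}\big).$$

Proof: We construct the iterates in response to the rule, verify Equation (13), and estimate the remaining error.

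Step 1 (coordinates): Fix an integer $J\ge4$ and a power of two $V\ge8$. Set
$$P=K_04^{1/\theta}V^{1/\kappa-2},\qquad P_{i\ell}=Pe^{-pi}2^\ell,\qquad M=\lceil K_1PV^2\rceil,$$
where $K_1=K_1(p)\ge1$ is chosen in Step 4. For each $0\le i<J$ we use two kinds of coordinates.

- *Gate $i$* consists of $M$ identical coordinates.
- For each integer $\ell$ with $1\le2^\ell\le V$, *block $(i,\ell)$* follows the sequence of Lemma 6 with parameters $(\ell+2,\,e^{-i},\,P_{i\ell})$.

The hypothesis of Lemma 6 holds because $V^{1/\kappa-2}\ge2^{\ell(1/\theta-2)}$. The number of coordinates is at most $K_2JV^{1/\kappa}$ for some $K_2=K_2(p)$. Any further coordinates stay at zero. All values below are bounded independently of the rule, so the box $\mathcal D$ can be fixed in advance.

Step 2 (responses): Put $\tau_0=\xi_0=d_0=0$ and $x^0=0$. Given $\epsilon_k$, let $\tau_k$ be $\log(1/\epsilon_k)$ clipped to $[0,J]$, and put
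$$\xi_k=\min\{\tau_k,\ \xi_{k-1}+1/V\},\qquad d_k=V(\tau_k-\xi_k).$$
Thus $\xi$ follows $\tau$ at speed at most $1/V$, and $d_k$ is its lag. Both $\tau$ and $\xi$ are nondecreasing, and $d_k\ge d_{k-1}-1$. If $d_k>0$, then $\xi_k=\xi_{k-1}+1/V$.

Block $(i,\ell)$ is *active* at step $k$ if $i\le\xi_k<i+2$ and $d_k\ge2^\ell$. Let $t_k^{i\ell}$ be the number of its active steps up to and including $k$. Its coordinates in $w^k$ are $u(t_k^{i\ell})$. A block is active at most $2V$ times.

At an active step, $\epsilon_k\le e^{-i}$, so the corresponding part of $x^k$ is $x(t^{i\ell}_k)$. At other steps, that part lies between $0$ and $u(t^{i\ell}_k)^{p-1}$.

Let $\alpha=(2-p)/2$, and let $\sigma_{ik}$ be $\tau_k-i$ clipped to $[0,1]$. Every coordinate of gate $i$ in $w^k$ equals $z_{ik}=e^{-i-1-\alpha\sigma_{ik}}$. Finally, set
$$f_k=M\sum_ie^{-pi-2}\alpha\sigma_{ik}-2\sum_{i,\ell}P_{i\ell}\,t_k^{i\ell}.$$
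Both $w^k$ and $f_k$ depend only on $\epsilon_1,\dots,\epsilon_k$, so they can be reported to the rule. We do this for $k_*=V(J-2)$ steps. We then append $V$ steps with the threshold $\min\{\epsilon_{k_*},e^{-J}\}$.

Step 3 (contribution of the gates): Compare the weight of gate $i$ at step $k$ with $e^{(2-p)(i+\sigma_{ik})}$, regarding the weight at step 0 as zero.

- If $0<\sigma_{ik}<1$, the two are equal.
- If $\sigma_{ik}=0$, the weight is no larger, and $z_{ij}\le z_{ik}$ for all $j$.
- If $\sigma_{ik}=1$, the weight is no smaller, and $z_{ij}\ge z_{ik}$ for all $j$.

In each case, gate $i$ contributes to $S(k,j)$ at least
$$Me^{-pi-2}(e^{-s}-1+s)\ge Me^{-pi-2}s^2/4,\qquad s=\alpha(\sigma_{ij}-\sigma_{ik})\in[-\tfrac12,\tfrac12].$$
The total contribution $S_g$ of the gates is therefore nonnegative. For $j>k$, the interval $[\tau_k,\min\{\tau_j,\tau_k+1\}]$ has at least half its length in one interval $[i,i+1]$. Hence
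$$S_g\ge c_1Me^{-p\tau_k}\min\{\tau_j-\tau_k,1\}^2,\qquad c_1=c_1(p)>0.\tag{15}$$

Step 4 (verification of Equation (13)): For $j\le k$, every block contributes a nonnegative amount by Lemma 6(a). Now let $j>k$ and put
$$X=\sum_{i,\ell}P_{i\ell}(t_j^{i\ell}-t_k^{i\ell}),\qquad d=d_k,\qquad Y=V(\tau_j-\tau_k).$$
Lemma 6(a) gives $S(k,j)\ge S_g-3X$.

Call a step $s\in(k,j]$ *busy* if $d_s\ge1$, and let $N$ be the number of busy steps. If $N=0$, then $X=0$ and we are done. Otherwise $N\le d+Y$, and every busy step has $1\le d_s\le d+Y-1$. In particular, $d+Y\ge2$.

The numbers $P_{i\ell}$ of the blocks active at step $s$ sum to at most $4e^4Pe^{-p\xi_s}\min\{d_s,V\}$. The $h$-th busy step has $\xi_s\ge\xi_k+h/V$. Since $\sum_{h=1}^Ne^{-ph/V}\le\min\{N,V\}$,
$$X\le220\,Pe^{-p\xi_k}\min\{d+Y,V\}\min\{N,V\}.\tag{16}$$

*Case 1: $d\le\min\{Y,V\}$.* Then $\tau_k\le\xi_k+1$, and Equations (15) and (16) give
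$$X\le880\,Pe^{-p\xi_k}\min\{Y,V\}^2,\qquad S_g\ge c_1e^{-2}K_1Pe^{-p\xi_k}\min\{Y,V\}^2 .$$
A sufficiently large $K_1$ ensures $S_g\ge3X$.

*Case 2: $d>\min\{Y,V\}$.* Put $d'=\min\{d,V\}$. Then $d'>1$ and $\min\{d+Y,V\}\le2d'$. Let $i=\lfloor\xi_k\rfloor$, and let $\ell$ be the largest integer with $2^\ell\le\max\{1,d'/2\}$. Then $d'<2^{\ell+2}$, and block $(i,\ell)$ is active at step $k$. Its advance $T=t_j^{i\ell}-t_k^{i\ell}$ satisfies
$$T\le\min\{N,2V\}\le4d'<2^{\ell+4},$$
so Lemma 6(b) applies to it.

We also have $T\ge\min\{N,2^\ell\}$, for the following reasons.

- If $\ell\ge1$, then $2^{\ell+1}\le\min\{d,V\}$. During the next $2^\ell$ steps the lag stays at least $2^\ell$ and $\xi$ grows by at most $1/2$, so the block stays active.
- If $\ell=0$, then $Y<d<4$ and $\xi_j\le\xi_k+(d+Y)/V<\xi_k+1$. The block is active at every busy step.

Since $\min\{N,V\}\le\min\{N,2d'\}\le8T$, Equation (16) gives $X\le220\cdot64\,P_{i\ell}T$. Using Lemma 6(b) for this block and Lemma 6(a) for the others, we conclude that
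$$S(k,j)\ge RP_{i\ell}T-3X\ge0 .$$

Equation (13) is proved, and it also gives $f_j=S(0,j)\ge0$. Lemma 5 provides a single penalization $f$. By induction on $k$, the rule applied to this $f$ produces exactly $w^1,\dots,w^{k_*}$.

Step 5 (remaining error): The cost of one gate coordinate is
$$e^{-pi}\big(e^{-p(1+\alpha\sigma)}/p+e^{-2}\alpha\sigma\big).$$
It is nonincreasing in $\sigma\in[0,1]$ because $p(1+\alpha)\le2$. By Lemma 6(c), the cost of block $(i,\ell)$ falls by at least $P_{i\ell}$ at each active step. Thus $C(w^k)$ is nonincreasing.

During the $V$ appended steps, $\tau_s=J$ and $\xi_s\le J-1$, so $d_s\ge V$. At each of them, a block with $2^\ell=V$ is active. Together they lower $C$ by at least $PV^2e^{-pJ}$. On the other hand, Lemma 6(c) gives $C(w^0)\lesssim M+\sum_{i,\ell}2^\ell P_{i\ell}\lesssim PV^2$. Therefore
$$C(w^k)-C^*\gtrsim e^{-pJ}C(w^0)\qquad\text{for all }k\le V(J-2).\tag{17}$$

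Step 6 (choice of parameters): Take $J=\lfloor\frac14\log(1/\delta)\rfloor$. For small $\delta_0$ we have $J\ge4$, and the lower bound in Equation (17) exceeds $\delta C(w^0)$. Since $\delta\le1/m$, we also have $J\asymp L$.

If $m\ge K_28^{1/\kappa}J$, take the largest power of two $V$ with $K_2JV^{1/\kappa}\le m$. Then
$$V(J-2)\gtrsim m^\kappa J^{1-\kappa}\gtrsim L+m^\kappa L^{1-\kappa}.$$

Otherwise $m\lesssim L$, and a lower bound of order $L$ suffices. We use a scalar version of an example of Diening et al. (2020). Take $\mathcal D=[0,2]^m$, $f(w)=2-w_1$ and $w^0=(2,0,\dots,0)$. For all thresholds,
$$w_1^k=\min\big\{2,\ \max\{w_1^{k-1},\epsilon_k\}^{2-p}\big\}\ge2^{(2-p)^k}.$$
The minimizer has $w_1=1$, so the relative error is $\gtrsim(2-p)^{2k}$. This exceeds $\delta$ for $k\le cL$. ∎

## 6. Discussions and Conclusion

For $1<p<2$, Theorems 2 and 4 replace the local linear rate of Zhou and Cheng by a global iteration bound for the original problem. The bound is independent of the data and of the penalization, and it is sharp in both $m$ and $\delta$.

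The restriction $p>1$ is necessary. For $p=1$, take the loss $|w|$ and $f(w)=(1-2\delta)(1-w)$ on $[0,1]$, with $w^0=1$ and $\delta<1/2$. Every choice of thresholds gives $w^k\ge(1-2\delta)^k$. The relative error $2\delta w^k$ therefore exceeds $\delta$ for all $k<1/(4\delta)$.

Three questions remain. First, our bounds count exact subproblem solves, whose cost depends on $f$, and we have not analyzed inexact solves. Second, the lower bound uses a specially constructed penalization. It does not cover $f=0$, randomized rules, or thresholds that may increase. Third, we have not proved that the bound of Theorem 3 is optimal among all methods based on weighted least squares.

## References

D. Adil, R. Kyng, R. Peng, and S. Sachdeva. Iterative refinement for $\ell_p$-norm regression. In *SODA*, 2019a.

D. Adil, R. Peng, and S. Sachdeva. Fast, provably convergent IRLS algorithm for $p$-norm linear regression. In *NeurIPS*, 2019b.

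D. Adil, R. Kyng, R. Peng, and S. Sachdeva. Fast algorithms for $\ell_p$-regression. *Journal of the ACM*, 71(5), 2024.

A. Beck. On the convergence of alternating minimization for convex programming with applications to iteratively reweighted least squares and decomposition schemes. *SIAM Journal on Optimization*, 25(1), 2015.

S. Bubeck, M. B. Cohen, Y. T. Lee, and Y. Li. An homotopy method for $\ell_p$ regression provably beyond self-concordance and in input-sparsity time. In *STOC*, 2018.

P. Christiano, J. A. Kelner, A. Madry, D. A. Spielman, and S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. In *STOC*, 2011.

I. Daubechies, R. DeVore, M. Fornasier, and C. S. Güntürk. Iteratively reweighted least squares minimization for sparse recovery. *Communications on Pure and Applied Mathematics*, 63(1), 2010.

L. Diening, M. Fornasier, R. Tomasi, and M. Wank. A relaxed Kačanov iteration for the $p$-Poisson problem. *Numerische Mathematik*, 145, 2020.

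A. Ene and A. Vladu. Improved convergence for $\ell_1$ and $\ell_\infty$ regression via iteratively reweighted least squares. In *ICML*, 2019.

A. Ene, T. D. Nguyen, and A. Vladu. Improved $\ell_p$ regression via iteratively reweighted least squares. In *ICLR*, 2026. arXiv:2510.01729.

P. Heid and E. Süli. On the convergence rate of the Kačanov scheme for shear-thinning fluids. *Calcolo*, 59, 2022.

A. Jambulapati, Y. P. Liu, and A. Sidford. Improved iteration complexities for overconstrained $p$-norm regression. In *STOC*, 2022.

C. Kümmerle, C. Mayrink Verdun, and D. Stöger. Iteratively reweighted least squares for basis pursuit with global linear convergence rate. In *NeurIPS*, 2021.

A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

M. R. Osborne. *Finite Algorithms in Optimization and Data Analysis*. Wiley, 1985.

L. Peng, C. Kümmerle, and R. Vidal. Global linear and local superlinear convergence of IRLS for non-smooth robust regression. In *NeurIPS*, 2022.

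J. Renegar. A polynomial-time algorithm, based on Newton's method, for linear programming. *Mathematical Programming*, 40, 1988.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

J. Storn. The dual IRLS scheme for (hyper-)graph $p$-Laplacians and $\ell^p$ regression with large exponents. arXiv:2603.26061, 2026.

S. A. Vavasis and Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. *Mathematical Programming*, 74, 1996.

B. Xin and Q. Deng. Optimal first-order methods for a class of structured Hölder-smooth problems. arXiv:2610.21595, 2026.

H. Zhou and Q. Cheng. Optimization transfer and projective scaling strategy for $l_p$ loss with convex penalizations. Manuscript, Southern Illinois University Carbondale.
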